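# The Return of Aggregate Drift: Client-Specific Windows in Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated tracking when records carry privacy budgets. Clients sample from distributions that drift at different speeds, and a server follows the minimizer of their weighted convex loss. Dorn et al. (2026) showed that one window per client removes the aggregate drift $\bar\gamma$ from the statistical error, so that a slow client no longer pays for a fast one. Their method reads each stored record many times. Can the same decoupling be achieved privately?

We show that in general it cannot. For bounded sample gradients and a trusted server, every protocol with concentrated differential privacy has worst-case error at least a constant times

$$
D\Big(\bar\gamma\sum_m a_mc_m^2\Big)^{1/4},\qquad c_m=\frac{w_m\sigma_m}{\lambda_m}\sqrt{\frac d{\rho_m}},
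$$

on a Euclidean ball of diameter $D$ in $\mathbb R^d$. Here client $m$ has weight $w_m$, weighted drift $a_m$, gradient bound $\sigma_m$, arrival rate $\lambda_m$ and budget $\rho_m$. The bound needs explicit smoothness, amplitude, horizon and count conditions, and a dimension at least logarithmic in the number of refreshes per window. In higher dimension it holds even for convex sample losses.

A noisy windowed method matches the bound up to a universal constant whenever this term dominates the sampling error and the method's other terms. Both results extend to any partition of the clients into trust domains. They also give a finite-horizon term: next to a drifting client, a stationary private client costs order $T^{-1/3}$, for horizons up to exponential in $d$.

## 1 Introduction

A client whose population changes slowly can average over a long history. Dorn et al. (2026) turned this observation into a tracking guarantee by giving every client its own window and solving a fresh stochastic problem at each refresh. The refreshes must keep pace with the fastest changes in the network, so an old record of a slow client enters many solves. Without privacy this reuse is free. With privacy each use spends part of a fixed budget.

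**The problem.** Client $m$ has weight $w_m$ and receives records at rate $\lambda_m$. Its population gradient moves at speed at most $\gamma_m$. The server reports a trajectory and pays its time-averaged suboptimality for the current weighted objective. We require everything published, over the whole horizon, to be differentially private for each record, with budget $\rho_m$ at client $m$.

**What is known, and what is not.** Write $a_m=w_m\gamma_m$, $b_m=w_m^2\sigma_m^2/\lambda_m$ and $\bar\gamma=\sum_ma_m$. The nonprivate guarantee has leading term $D(\sum_m\sqrt{a_mb_m})^{2/3}$, in which each client's noise meets only its own drift. That model permits pooling raw data, and its authors leave budgets that exclude pooling for further analysis.

One might hope that a slow client could publish a single private summary per window, which the server would then reuse. This works for linear losses. We show that for convex losses neither this device nor any other preserves the decoupling.

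**Contributions.**

1. **A lower bound that contains the aggregate drift.** On a ball, under the conditions of Theorem 5.1, every private protocol pays the fourth-root quantity of the abstract and a finite-horizon term of order $T^{-1/3}$. The theorem covers client-specific budgets, any trust domains and interactive protocols. It also covers approximate privacy with small $\delta$.
2. **A method that attains it.** Shuffled batches, Gaussian noise and new window lengths achieve both terms, up to the nonprivate sampling terms and an explicit remainder (Corollary 4.2). When the privacy terms dominate, the bounds agree up to a universal constant, with no dependence on the number of clients or time scales (Corollary 5.2).
3. **A separation with two clients.** On an explicit family the private minimax risk has order $1/k$. Removing privacy, or making the losses linear, lowers it to $O(1/k^2)$ (Proposition 5.3).

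## 2 Related work

**Private learning from fixed distributions.** Optimal rates are known for private stochastic convex optimization (Bassily et al., 2019). Federated versions without a trusted server are studied by Lowy and Razaviyayn (2023), Cai et al. (2024) and Auddy et al. (2026). In these rates privacy contributes a term that decays faster in the local sample size than the sampling error. Our finite-horizon term decays more slowly.

**Continual release and tracking.** The closest idea is that of Jain et al. (2023), who append records to a stream so that successive outputs reveal different marginals of one dataset. We also steer the output, but under prescribed clientwise drift bounds, for a smooth convex objective, and with hidden parameters that themselves move. Ullman (2015) answers many convex minimization queries privately at a cost that depends on the size of the record space. Saha et al. (2025) bound private dynamic regret for experts. None of these works treats unequal client clocks.

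**Techniques.** The information argument combines fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023; Attias et al., 2024) with the van Trees inequality (Gill and Levit, 1995), as do federated lower bounds such as that of Cai et al. (2024). Its interactive step follows Barnes et al. (2020). Hiding independent data in exponentially many directions comes from Feldman (2016). The privacy analysis adapts the swap argument of Erlingsson et al. (2019), the posterior decomposition of Feldman and Shenfeld (2025), and the moment method of Abadi et al. (2016).

## 3 Setting

**Objective and samples.** We use the model of Dorn et al. (2026). The domain $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter $D$, and norms are Euclidean. The positive weights sum to one. The objective

$$
F^t=\sum_{m=1}^Mw_mf_m^t,\qquad f_m^t(x)=\mathbb E_{\xi\sim\mathcal D_m^t}\,\ell(x;\xi),
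$$

is convex and $L$-smooth, and the sample loss $\ell$ is public. The laws $\mathcal D_m^t$ are fixed in advance and satisfy

$$
\|\nabla f_m^t(x)-\nabla f_m^s(x)\|\le\gamma_m|t-s|. \tag{1}
$$

Records are independent, and one that arrives at client $m$ at time $s$ has law $\mathcal D_m^s$. Arrival times are public and *regular*: an interval $(s,t]$ of length at least $2/\lambda_m$ contains between $\lambda_m(t-s)/2$ and $2\lambda_m(t-s)$ records of client $m$. A communication round takes time $\tau\ge0$. The loss is

$$
\mathrm{AvgErr}_T=\frac1T\int_0^T\mathbb E\big[F^t(x_t)-\min_{\mathcal X}F^t\big]\,dt .
$$

We strengthen the variance bound of that model to a sure bound. Records of client $m$ lie in a public set on which $\|\nabla\ell(x;\xi)\|\le\sigma_m$, with $\sigma_m>0$. Put $G=\sum_mw_m\sigma_m$.

**Trust domains.** The clients are partitioned into domains $g$, each with a curator who sees its records. A protocol on $[0,T]$ is a finite sequence of public messages with a fixed speaking order. Each message depends on earlier messages, the speaker's arrived records and the speaker's private seed. Reports are computed from the messages received so far. We write $\Pi$ for the transcript.

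Singleton domains describe an untrusted server. A single domain describes a trusted server, and then the lower bounds allow $\Pi$ to be just the reported trajectory.

**Definition 3.1 (Private protocol).** Fix an integer $\omega\ge2$ and budgets $\rho_m\in(0,\infty]$. A protocol is *private* if replacing one record of client $m$ changes the law of $\Pi$ by at most $\beta\rho_m$ in Rényi divergence $\mathsf D_\beta$, for all $1<\beta\le\omega$. A client with $\rho_m=\infty$ is *public*.

This is truncated concentrated differential privacy (Bun et al., 2018). Requiring all $\beta>1$ gives zero-concentrated privacy.

**Sampling and privacy quantities.** The nonprivate quantities are

$$
a_m=w_m\gamma_m,\quad b_m=\frac{w_m^2\sigma_m^2}{\lambda_m},\quad \bar\gamma=\sum_ma_m,\quad \Xi^2=\sum_mb_m,\quad \mathcal H=\Big(\sum_m\sqrt{a_mb_m}\Big)^{2/3}.
$$

For privacy define

$$
c_m=\frac{w_m\sigma_m}{\lambda_m}\sqrt{\frac d{\rho_m}},\quad
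\mathcal W_g^2=\sum_{m\in g}a_mc_m^2,\quad
\mathcal W=\sum_g\mathcal W_g,\quad
\mathcal V^2=\sum_g\max_{m\in g}c_m^2,
$$

$$
\mathcal P=(\bar\gamma\,\mathcal W^2)^{1/4},\qquad \mathcal Q_T=(\bar\gamma\,\mathcal V^2/T)^{1/3}. \tag{2}
$$

Thus $\mathcal P^4=\bar\gamma\sum_ma_mc_m^2$ for a trusted server, and $\mathcal P^4=\bar\gamma(\sum_m\sqrt{a_m}\,c_m)^2$ for an untrusted one.

With a public client 1 and a private client 2, $\mathcal P$ is the geometric mean of two scales. One is $\sqrt{a_2c_2}$, the cost of client 2 alone. The other is $\sqrt{\bar\gamma c_2}$, which results from giving both clients one common window. On a logarithmic scale, half of the gain from separate windows survives.

Throughout, $C$ and $c_0$ denote positive universal constants, which we have not optimized.

## 4 Client-specific memory under privacy budgets

### 4.1 Shuffled batches and noisy reset solves

Fix an integer $K\ge1$ and a stride $\Delta>0$ with $\Delta\ge K\tau$. Define the window floors

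$$
\underline h_m=\max\{\Delta,\ 4K/\lambda_m,\ K\omega\rho_m\Delta\},
$$

omitting the last entry for public clients. Choose $h_m\ge\underline h_m$. We allow $h_m=\infty$ when $a_m=0$, and then read $a_mh_m=0$. Put $s_0=2\max_m\underline h_m$, $s_j=s_0+j\Delta$ and $h_{m,j}=\min\{h_m,s_j/2\}$. A fixed point $x_\circ$ is reported until the first solve ends.

**Algorithm 1 (Private client-specific refresh).** Solve $j$ starts at time $s_j$.

1. Client $m$ secretly permutes its $\bar n$ records from $(s_j-h_{m,j},s_j]$, uniformly at random. Its batches are the first $K$ blocks of size $n_{m,j}=\lfloor\bar n/(2K)\rfloor$.
2. Set
$$
\nu_{g,j}^2=\frac{2^{18}K}{d\Delta}\max_{m\in g}\frac{c_m^2}{h_{m,j}},\qquad V_j=\sum_m\frac{w_m^2\sigma_m^2}{n_{m,j}}+d\sum_g\nu_{g,j}^2,
$$
and $\eta_j=\min\{1/(4L),\,D(2V_j\sum_{k\le K}k^2)^{-1/2}\}$. Reset $x^0=z^0=x_\circ$.
3. For $k=1,\dots,K$, let $\theta_k=2/(k+1)$ and $y^k=(1-\theta_k)x^{k-1}+\theta_kz^{k-1}$. Curator $g$ publishes the $w$-weighted sum of its clients' mean gradients on batch $k$ at $y^k$, plus $\mathcal N(0,\nu_{g,j}^2I)$ noise. With $\widehat\nabla^k$ the sum of these messages, set
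$$
z^k=\mathrm{proj}_{\mathcal X}(z^{k-1}-k\eta_j\widehat\nabla^k),\qquad x^k=(1-\theta_k)x^{k-1}+\theta_kz^k.
$$
4. Report $x^K$ on $[s_j+K\tau,s_{j+1}+K\tau)$.

The solver is that of Dorn et al. (2026). The shuffle prevents the number of rounds from inflating the privacy error.

### 4.2 Tracking guarantee and memory lengths

**Theorem 4.1 (Private refresh).** Algorithm 1 is private, and for every $T>0$,

$$
\frac{\mathrm{AvgErr}_T}{CD}\le\frac{LD}{K^2}+\sum_ma_mh_m+\sqrt{\sum_m\frac{b_m}{h_m}}+\sqrt{\frac1\Delta\sum_g\max_{m\in g}\frac{c_m^2}{h_m}}+\bar\gamma\Delta+\frac{\Xi+\mathcal V/\sqrt\Delta}{\sqrt T}+\frac{Gs_0}T. \tag{3}
$$

The fourth and fifth terms are in conflict. A short stride keeps the report current, but it makes each record serve about $h_m/\Delta$ solves.

For $m\in g$ with $a_mc_m>0$, define the privacy window

$$
h_m^{\rm p}=\frac{\mathcal P\,c_m^2}{\mathcal W\,\mathcal W_g}, \tag{4}
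$$

and put $h_m^{\rm p}=0$ otherwise.

**Corollary 4.2 (Optimized private windows).** Suppose $r=\max\{\mathcal P,\mathcal Q_T\}>0$ and $K\tau\le r/\bar\gamma$. Take $\Delta=r/\bar\gamma$. Take $h_m=\max\{h_m^{\rm p},\sqrt{b_m/(a_m\mathcal H)},\underline h_m\}$ if $a_m>0$, and $h_m=\infty$ otherwise. Then

$$
\mathrm{AvgErr}_T\le CD\Big(r+\mathcal H+\frac\Xi{\sqrt T}+\mathcal E\Big),\qquad
\mathcal E=\frac{LD}{K^2}+\sum_ma_m\underline h_m+\frac{Gs_0}T .
$$

The proofs are in Appendix A. They also cover zero-concentrated privacy if every $c_m^2$ is multiplied by $K$, in which case the third floor can be omitted.

## 5 Is the aggregate drift necessary?

### 5.1 A minimax lower bound

**The comparison class.** Let $\mathcal X$ be a Euclidean ball of diameter $D$, and fix a regular schedule. Let $\mathcal R_T^\star$ be the infimum over private protocols of the supremum of $\mathrm{AvgErr}_T$ over the instances of Section 3. A protocol may know the loss, the record sets and all parameters. It does not know the laws.

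**The construction.** The clients pool their drift budgets to move the minimizer along a publicly known tour of many sites. Each site exposes a separate part of every private record. The hidden mean at a site rises before the visit and falls afterwards, on each client's own clock. Every visit is therefore a new estimation problem, and all visits within a window draw on the same privacy budgets.

**Theorem 5.1 (The price of reuse).** Consider either of the following choices, and suppose $r>0$.

- **(P)** Take $r=\mathcal P$. List the clients with $a_mc_m>0$, and give them $H_m=h_m^{\rm p}$ and $A_m=a_mh_m^{\rm p}$.
- **(Q)** Take $r=\mathcal Q_T$. List one client of largest $c_m$ from each domain containing a private client, and give it $H_m=\infty$ and $A_m=rc_m^2/\mathcal V^2$.

For listed clients put $\bar H_m=\min\{H_m,T\}$, and let $N_\star=6\bar\gamma\max_m\bar H_m/r$. Assume:

1. $r\le LD$, $r\le\bar\gamma T$, and $\gamma_mr\le\bar\gamma\sigma_m$ for every client;
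2. $A_m\le w_m\sigma_m$ and $\lambda_m\bar H_m\ge2$ for every listed client;
3. $d\ge512\log N_\star$.

Then

$$
\mathcal R_T^\star\ge c_0Dr,
$$

and every $f_m^t$ in the hard instances is convex. Every sample loss can also be taken convex if

$$
d\ge C\log(N_\star d)\max_{m\text{ listed}}(w_m\sigma_m/A_m)^2. \tag{5}
$$

The same conclusions hold, with $\rho_m=2\varepsilon_m^2$, for protocols that are $(\varepsilon_m,\delta_m)$-differentially private at each private client, provided $\varepsilon_m\le1$ and $\delta_m\le\varepsilon_m^2/(8N_\star d)$.

The amplitude conditions say that the signals and the tour fit within the gradient bounds. Up to a constant, $N_\star$ is the number of refreshes in the longest window. The proof is in Appendix B.

In case (Q), a stationary private client next to a drifting public one costs $D(\bar\gamma c_m^2/T)^{1/3}$. The nonprivate method charges the same client $D\sqrt{b_m/T}$. Condition 3 limits this comparison to horizons at most exponential in $d$.

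**Corollary 5.2 (Joint regime).** Let $r=\max\{\mathcal P,\mathcal Q_T\}>0$ satisfy the corresponding conditions of Theorem 5.1. Suppose some $K$ satisfies $K\tau\le r/\bar\gamma$ and $\mathcal H+\Xi/\sqrt T+\mathcal E\le3r$. Then

$$
c_0Dr\le\mathcal R_T^\star\le CDr .
$$

This follows from Theorem 5.1 and Corollary 4.2. Appendix C exhibits the regime for arbitrary positive weights, gradient bounds and drifts, and for any trust domains.

### 5.2 A separation with two clients

**Proposition 5.3 (Privacy and curvature are both needed).** Fix $\omega$ and let $k$ be a large integer. Take the ball with $D=1$ and $d=k^4$, and let $L=2/k$ and $\tau=0$. Take two clients in separate domains, with $w_m=1/2$, $\sigma_m=2$ and

$$
(a_1,\lambda_1,\rho_1)=(k^4,k^{10},\infty),\qquad (a_2,\lambda_2,\rho_2)=(1,k^6,1).
$$

For all sufficiently large $T$:

- **(a)** the private minimax risk has order $1/k$, even if sample losses must be convex;
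- **(b)** without privacy it is $O(1/k^2)$;
- **(c)** with privacy and linear sample losses it is $O(1/k^2)$.

The fast client needs no privacy and has abundant data. It raises the error by forcing the reports to reveal more about the other client.

## 6 Conclusion and limitations

Separate windows remove the aggregate drift from the sampling error, but they cannot remove it from the privacy error. The quantities $\mathcal P$ and $\mathcal Q_T$ measure what remains.

The bounds match only when these quantities dominate, and we do not revisit the nonprivate sampling terms. For large $L$, the third window floor can make $\mathcal E$ larger than $r$. The hard records contain about $N_\star d$ bits, and small record spaces may permit lower error. For convex sample losses we do not determine the rate in dimensions below (5). Converting the upper bound to approximate privacy costs the usual factor $\log(1/\delta)$ in $c_m^2$, which the lower bound does not recover.

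## A Proofs for private refresh

### A.1 A moment bound for Gaussian mixtures

**Lemma A.1.** Let $P_0=\mathcal N(0,I)$. Let each of $P,P'$ mix $P_0$ with laws $\mathcal N(z,I)$ having $\|z\|^2\le\kappa$, the latter with total weight at most $q_0\le1/2$. For integers $\beta\ge2$ with $2\beta\kappa\le1$,

$$
\mathsf D_\beta(P\|P')\le136\,\beta q_0^2\kappa .
$$

*Proof.* Let $Y=dP/dP_0$. We claim that for integers $1\le k\le1/\kappa$,

$$
\mathbb E_{P_0}Y^k\le e^{2k^2q_0^2\kappa},\qquad \mathbb E_{P_0}Y^{-k}\le e^{32k^2q_0^2\kappa}. \tag{6}
$$

By Jensen's inequality it suffices to treat a single shift, and we may take its squared norm to be $\kappa$. Then $Y=1-q+qX$ with $q\le q_0$ and $\mathbb EX^b=e^{\kappa b(b-1)/2}$ for all real $b$.

Let $B_k\sim\mathrm{Bin}(k,q)$ and $\Phi_k(t)=\mathbb E\exp(\kappa\binom{B_k}2+tB_k)$, so that $\mathbb EY^k=\Phi_k(0)$. Integrate out the last trial and use $e^x-1\le2x$ on $[0,1]$. For $t\ge0$ with $t+k\kappa\le1$ this gives

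$$
\Phi_k(t)\le e^{2qt}\Phi_{k-1}(t+2q\kappa).
$$

Since $2q\le1$, the constraint persists. Iteration yields $\Phi_k(0)\le e^{2q^2\kappa k(k-1)}$.

For negative moments with $kq\ge1$, use $Y\ge X^q$ to get $\mathbb EY^{-k}\le e^{k^2q^2\kappa}$. If $kq<1$, then $(1-q)^{-k-2}\le16$. Since $Y\ge1-q$ and $\mathbb EY=1$, Taylor's theorem gives

$$
\mathbb EY^{-k}\le1+16k^2q^2(e^\kappa-1)\le1+32k^2q^2\kappa .
$$

This proves (6). Finally, with $Y'=dP'/dP_0$, Cauchy–Schwarz gives

$$
\mathbb EY^\beta Y'^{1-\beta}\le\big(\mathbb EY^{2\beta}\,\mathbb EY'^{2-2\beta}\big)^{1/2}\le e^{68\beta^2q_0^2\kappa}.
$$

Take logarithms and use $\beta/(\beta-1)\le2$. ∎

### A.2 Proof of Theorem 4.1

*Step 1: counts and reuse.* Since $h_{m,j}\ge\underline h_m$, a window contains $\bar n\ge\lambda_mh_{m,j}/2\ge2K$ records. Hence $n_{m,j}\ge\lambda_mh_{m,j}/(8K)$.

Consider the solves whose windows contain a given record with timestamp $s$, and let $h'\ge\Delta$ be their smallest $h_{m,j}$. Their start times lie in $[s,s+\min\{h_m,s\})$, and $h'\ge\min\{h_m,s/2\}$. There are therefore at most $2h'/\Delta+1$ of them, and

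$$
\sum_{j:\ \text{window }j\text{ contains the record}}\Delta/h_{m,j}\le3. \tag{7}
$$

*Step 2: one round.* Fix a record of a private client $m\in g$. In each solve that contains it, generate the permutation by placing the record last, ordering the others uniformly, and swapping the last position with a uniform position $\mathsf p$. The last position belongs to no batch.

Condition on all permutation randomness except these positions $\mathsf p$. This is legitimate because $e^{(\beta-1)\mathsf D_\beta}$ is jointly convex.

Fix round $k$ of solve $j$ and the transcript preceding curator $g$'s message. This determines $y^k$. If $\mathsf p$ is outside batch $k$, the message is Gaussian with a mean that does not involve the record. Otherwise that mean shifts by at most $2w_m\sigma_m/n_{m,j}$. The squared shift divided by $\nu_{g,j}^2$ is at most

$$
\kappa=2^{-10}K\rho_m\Delta/h_{m,j},
$$

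and the third floor gives $2\omega\kappa\le1$.

All unused positions and all positions in batches $k,\dots,K$ give the past transcript the same likelihood. At least half of the positions are unused, and batch $k$ holds at most a fraction $1/(2K)$. The posterior probability that $\mathsf p$ lies in batch $k$ is thus at most $\min\{1/2,1/K\}$, for either value of the record.

By Lemma A.1, the conditional divergence of this message is at most $136\beta\kappa/K^2$ for integers $2\le\beta\le\omega$. Messages of other curators have conditional divergence zero.

*Step 3: composition.* Adaptive composition over rounds and solves, together with (7), gives

$$
\mathsf D_\beta\le3\cdot136\cdot2^{-10}\beta\rho_m\le\beta\rho_m/2 .
$$

For real $\beta\in(1,\omega]$, use $\mathsf D_\beta\le\mathsf D_{\lceil\beta\rceil}$ and $\lceil\beta\rceil\le2\beta$.

For the zero-concentrated variant, multiply $\nu_{g,j}^2$ by $K$ and condition on the entire permutations. The record affects at most one message per solve, at cost at most $2^{-11}\beta\rho_m\Delta/h_{m,j}$ for every $\beta>1$. Now sum using (7).

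*Step 4: the error of one solve.* We use Lemma C.1 of Dorn et al. (2026), in the following form. Let $F$ be convex and $L$-smooth on $\mathcal X$. Suppose $\widehat\nabla^k$ equals $\nabla F(y^k)$ plus a predictable bias of norm at most $B$, plus conditionally centered noise of second moment at most $V_j$. Then the iteration of Algorithm 1 satisfies

$$
\mathbb E[F(x^K)-\min F]\le\frac{4LD^2+2\sqrt2D\,(V_j\sum_{k\le K}k^2)^{1/2}}{K(K+1)}+BD\le\frac{4LD^2}{K^2}+2D\sqrt{\frac{V_j}K}+BD .
$$

Fix a time $t$ at which solve $j$ is reported. Condition on its permutations, and reveal only its batches and Gaussian noises, in order. The batches are disjoint, so the hypotheses hold for $F=F^t$. By (1) we may take $B=\sum_ma_mh_{m,j}+2\bar\gamma\Delta$. Step 1 gives

$$
\frac{V_j}K\le8\sum_m\frac{b_m}{h_{m,j}}+\frac{2^{18}}\Delta\sum_g\max_{m\in g}\frac{c_m^2}{h_{m,j}} .
$$

*Step 5: time averaging.* We have $h_{m,j}\le h_m$ and $1/h_{m,j}\le1/h_m+2/s_j$. Since $s_0\ge\Delta$,

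$$
\sum_{s_j\le T}\frac{\Delta}{\sqrt{s_j}}\le\int_0^T\frac{ds}{\sqrt s}=2\sqrt T .
$$

The initial interval has length at most $2s_0$ and gap at most $GD$. Integrating the bound of Step 4 proves (3). ∎

### A.3 Proof of Corollary 4.2

Definition (4) gives $\sum_ma_mh_m^{\rm p}=\mathcal P$, so

$$
\sum_ma_mh_m\le\mathcal P+\mathcal H+\sum_ma_m\underline h_m,\qquad \sum_mb_m/h_m\le\mathcal H^2 .
$$

If $\mathcal P>0$, then

$$
\frac1\Delta\sum_g\max_{m\in g}\frac{c_m^2}{h_m}\le\frac{\mathcal W^2}{\Delta\mathcal P}\le\frac{\bar\gamma\mathcal W^2}{\mathcal P^2}=\mathcal P^2 .
$$

If $\mathcal P=0$, every private client has $h_m=\infty$ and this term vanishes. Finally, $\bar\gamma\Delta=r$ and $\mathcal V^2/(T\Delta)=\mathcal Q_T^3/r\le r^2$. Substitute into (3). ∎

## B Lower bounds under privacy budgets

We deduce Theorem 5.1 from a general construction.

**Proposition B.1.** Let $T\ge2\Delta>0$. Choose a nonempty set of private clients, called *active*, with amplitudes $0<A_m\le w_m\sigma_m$ and lengths $H_m\in[\Delta,\infty]$. Put

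$$
A=\sum_mA_m,\qquad \bar H_m=\min\{H_m,T\},\qquad N=\lceil\max_m\bar H_m/\Delta\rceil+1 .
$$

Assume $A\le\min\{\bar\gamma\Delta,LD\}$, $d\ge512\log N$, and $\gamma_m\Delta\le\sigma_m$ for all clients. For each active client assume $\lambda_m\bar H_m\ge2$, and either $H_m=\infty$ or $A_m\le a_mH_m$. Finally assume

$$
\sum_g\Big(\sum_{m\in g\text{ active}}\frac{A_m\sqrt{\bar H_m\Delta}}{c_m}\Big)^2\le1. \tag{8}
$$

Then $\mathcal R_T^\star\ge c_0DA$, using instances with convex $f_m^t$. The sample losses can be taken convex if $d\ge C\log(Nd)(w_m\sigma_m/A_m)^2$ for every active client.

We work on the unit ball. Replacing $\ell(x)$ by $(D/2)\ell(2x/D)$ preserves gradient and drift bounds, multiplies gaps by $D/2$, and multiplies smoothness constants by $2/D$.

### B.1 Sites

Let $n=\lfloor d/2\rfloor$ and write $x=(u,v)\in\mathbb R^{d-n}\times\mathbb R^n$. Choose unit vectors $e_1,\dots,e_N\in\mathbb R^{d-n}$ with pairwise inner products at most $1/8$. Normalized random signs provide them, since each pair fails with probability at most $e^{-d/256}$. As $\|e_s+e_{s'}\|\le3/2$, at most one site has $\langle u,e_s\rangle>3/4$.

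Let $Z\in\{\pm1\}^{N\times n}$ have independent entries with mean array $p$. Denote their rows by $Z_s$ and $p_s$.

**Lemma B.2.** There is a universal $C_0\ge1$ with the following property. For $\alpha,\iota\in(0,1]$ there is a function $\Psi_\alpha(x;Z)$ with $\|\nabla\Psi_\alpha\|\le C_0$ whose mean $\bar\Psi(x;p)$ satisfies, whenever $\|p\|_\infty,\|p'\|_\infty\le\alpha/32$:

1. $\nabla\bar\Psi(\cdot\,;p)$ is $C_0\alpha$-Lipschitz;
2. $\|\nabla\bar\Psi(x;p)-\nabla\bar\Psi(x;p')\|\le C_0\|p-p'\|_\infty$;
3. if $x=(\frac{15}{16}e_s,v)$ and $\|v\|\le1/4$, then $\|\nabla\bar\Psi(x;p)-(\alpha e_s,p_s/\sqrt n)\|\le\iota\alpha$.

If $n\alpha^2\ge2048\log(6N^2n^2/\iota)$, every $\Psi_\alpha(\cdot\,;Z)$ can be taken convex.

*Proof.* Put $q_s=(\alpha e_s,Z_s/\sqrt n)$ and $y_s=\langle q_s,x\rangle-13\alpha/16$. Note that $\|q_s\|\le\sqrt2$.

*General losses.* Fix a smooth $\phi$ equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[7/8,\infty)$. Set

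$$
\Psi_\alpha=\sum_s\phi(\langle u,e_s\rangle)\,y_s .
$$

At any point, at most one term has a nonzero value or derivative. The mean is obtained by replacing $Z$ with $p$, after which $y_s$ and its gradient are $O(\alpha)$. This proves the gradient bound and properties 1 and 2. Property 3 holds with zero error.

*Convex losses.* Set

$$
\Psi_\alpha=\max\Big\{\sum_s\mu_sy_s-\frac\alpha{32}\|\mu\|^2:\ \mu\ge0,\ \sum_s\mu_s\le1\Big\}.
$$

This is convex in $x$. The maximizer $\mu$ is the projection of $16y/\alpha$ onto the constraint set, so it is $16/\alpha$-Lipschitz in $y$. Moreover $\nabla\Psi_\alpha=\sum_s\mu_sq_s$ has norm at most $\sqrt2$.

Fix $x$, and let $s$ maximize $\langle u,e_s\rangle$. Let $E$ be the event that $|\langle Z_{s'},v\rangle|/\sqrt n\ge\alpha/16$ for some $s'$. By Hoeffding's inequality and $n\alpha^2\ge1$,

$$
\mathbb P(E)\le2Ne^{-n\alpha^2/2048}\le\frac{\iota\alpha^2}{3Nn}. \tag{9}
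$$

Outside $E$, we have $y_{s'}<0$ for every $s'\ne s$. Near $x$ we then have

$$
\nabla\Psi_\alpha=\psi(y_s)q_s,\qquad \psi(y)=\min\{1,16y_+/\alpha\}.
$$

At the points in property 3, $\psi(y_s)=1$ outside $E$. The error there is at most $2\sqrt2\,\mathbb P(E)\le\iota\alpha$.

Fix a unit vector $z$. The variable $\langle q_s,z\rangle$ has squared mean at most $2\alpha^2$ and variance at most $1/n$. Each $\nabla\Psi_\alpha$ is Lipschitz, so Hessians exist almost everywhere, and

$$
0\le z^\top\nabla^2\bar\Psi\,z\le\frac{16}\alpha\mathbb E\langle q_s,z\rangle^2+\frac{32N}\alpha\mathbb P(E)\le C\alpha .
$$

This proves property 1.

For property 2, differentiate along the segment from $p$ to $p'$. The score is a sum of $N$ independent centered row scores, each with variance at most $2n\|p-p'\|_\infty^2$. Write

$$
\langle\nabla\Psi_\alpha,z\rangle=X+Y,\qquad X=\psi(y_s)\langle q_s,z\rangle,\qquad |Y|\le2\sqrt2\,\mathbf 1_E .
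$$

The variable $X$ depends only on row $s$. Since $\mathrm{Var}\,\psi(y_s)\le256/(\alpha^2n)$, splitting $\langle q_s,z\rangle$ into its mean and its fluctuation gives $\mathrm{Var}\,X\le1026/n$. By Cauchy–Schwarz and (9), the derivative of $\mathbb E(X+Y)$ has absolute value at most

$$
\Big(\sqrt{2n\,\mathrm{Var}\,X}+\sqrt{16Nn\,\mathbb P(E)}\Big)\|p-p'\|_\infty\le C\|p-p'\|_\infty .
$$

None of these constants depends on $\iota$. ∎

### B.2 What one record reveals

**Lemma B.3.** Suppose the records are independent, and a record of client $m$ is determined by a sign array $Z$ as above. Put $U=\mathbb E[Z\mid\Pi]-p$. For a private protocol,

$$
\mathbb E\|U\|^2\le2\rho_m .
$$

For an $(\varepsilon,\delta)$-private protocol with $\varepsilon\le1$ and $\delta\le\varepsilon^2/(8Nd)$, the same holds with $\rho_m=2\varepsilon^2$.

*Proof.* Apply Pinsker's inequality to each entry. Independence of the entries, and then of the records, gives

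$$
\mathbb E\|U\|^2\le2\sum_{s,l}I(Z_{s,l};\Pi)\le2I(Z;\Pi)\le2I(Z;\Pi\mid\text{other records}).
$$

By convexity, the last mutual information is at most the largest Kullback–Leibler divergence between neighboring transcripts. Letting $\beta\downarrow1$ in Definition 3.1 bounds this by $\rho_m$.

For approximate privacy, let $\Pi'$ be the transcript obtained after replacing $Z$ by an independent copy. Put $X=\langle Z-p,U(\Pi)\rangle$ and $X'=\langle Z-p,U(\Pi')\rangle$. Both are bounded by $4Nn$ in absolute value, and

$$
\mathbb EX=\mathbb E\|U\|^2,\qquad \mathbb EX'=0,\qquad \mathbb EX'^2\le\mathbb E\|U\|^2 .
$$

Applying privacy to the positive and negative parts gives $\mathbb EX\le(e^\varepsilon-1)\mathbb E|X'|+8\delta Nn$. Solving the resulting quadratic inequality yields

$$
\mathbb E\|U\|^2\le(e^\varepsilon-1)^2+16\delta Nn\le4\varepsilon^2. \qquad ∎
$$

### B.3 Proof of Proposition B.1

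**The instance.** Set $\zeta=1/(64C_0)$ and $\iota=\zeta^2/88$. Let $R=\lfloor T/(2\Delta)\rfloor\ge T/(4\Delta)$, and define the visits

$$
I_j=[(2j-1)\Delta,\,2j\Delta],\qquad j=1,\dots,R .
$$

Visit $j$ uses the site $s(j)\equiv j\pmod N$. Let $e(t)=e_{s(j)}$ on $I_j$. Interpolate $e$ linearly between visits, and keep it constant before the first and after the last. Its speed is at most $2/\Delta$.

The hidden parameter is $\vartheta=(\vartheta_j)_j\in[-1,1]^{R\times n}$. For an active client put $\alpha_m=A_m/(w_m\sigma_m)$ and

$$
\Lambda_{m,j}(t)=\frac{\alpha_m}{32}\Big(1-\frac{\mathrm{dist}(t,I_j)}{H_m}\Big)_+,\qquad
p_{m,s}(t)=\sum_{j:\,s(j)=s}\Lambda_{m,j}(t)\,\vartheta_j .
$$

If all active $H_m\le T$, visits sharing a site are more than $2\max_mH_m$ apart. Otherwise $N>R$ and no site is shared. In both cases at most one term of the last sum is nonzero.

A record arriving at client $m$ at time $t$ is $\xi=(m,e(t),Z)$, where $Z$ has independent entries with means $p_m(t)$. Its loss is given by

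$$
w_m\ell(x;\xi)=\frac{A_m}8\|x\|^2+\frac{w_m\sigma_m}{8C_0}\Psi_{\alpha_m}(x;Z)-\frac{a_m}{\bar\gamma}A'\langle e(t),u\rangle,
\qquad A'=\Big(\frac{15}{64}+\frac1{8C_0}\Big)A\le\frac{3A}8 .
$$

Inactive clients keep only the last term. The loss map does not depend on $\vartheta$.

**Admissibility.** Since $A\le\bar\gamma\Delta$,

$$
w_m\|\nabla\ell\|\le\frac{A_m}4+\frac{w_m\sigma_m}8+\frac38a_m\Delta\le w_m\sigma_m .
$$

The tour moves $w_m\nabla f_m^t$ at speed at most $3a_m/4$. By property 2, the changing means add at most $A_m/(256H_m)\le a_m/4$. Hence (1) holds for each client.

By property 1, each $f_m^t$ is convex, and $F^t$ is $A/8$-strongly convex and $3A/8$-smooth. After rescaling, its smoothness constant is at most $A/D\le L$. Under the additional dimension condition, Lemma B.2 makes every sample loss convex.

**Tracking implies estimation.** Put $x_j^*=(\frac{15}{16}e_{s(j)},v_j^*)$ with $v_j^*=-\zeta\vartheta_j/\sqrt n$. This point lies in the unit ball. For $t\in I_j$ we have $p_{m,s(j)}(t)=\alpha_m\vartheta_j/32$.

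Apply property 3 at $x_j^*$. The choice of $A'$ cancels the main terms of the $u$-gradient, and the choice of $\zeta$ cancels those of the $v$-gradient. Therefore $\|\nabla F^t(x_j^*)\|\le\iota A/8$. Strong convexity gives

$$
F^t(x)-\min F^t\ge\frac A{16}\|v-v_j^*\|^2-\frac{\iota A}4,\qquad t\in I_j .
$$

From the reports $x_t=(u_t,v_t)$ define $\widehat\vartheta_j=-\frac{\sqrt n}{\zeta\Delta}\int_{I_j}v_t\,dt$. Jensen's inequality yields

$$
\mathrm{AvgErr}_T\ge\frac{R\Delta}T\,A\Big(\frac{\zeta^2}{16}\cdot\frac{\mathbb E\|\widehat\vartheta-\vartheta\|^2}{Rn}-\frac\iota4\Big). \tag{10}
$$

**Information from one client.** Fix $\vartheta$. Index the records of an active client $m$ in $(0,T]$ by $i$. Write $t_i$ for their timestamps, $p_i=p_m(t_i)$ and $\Lambda_{ij}=\Lambda_{m,j}(t_i)$. Their score with respect to $\vartheta$ has coordinates

$$
S_{m,j,l}=\sum_i\Lambda_{ij}\,\frac{Z_{i,s(j),l}-p_{i,s(j),l}}{1-p_{i,s(j),l}^2}.
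$$

Put $\bar S_m=\mathbb E_\vartheta[S_m\mid\Pi]$, and let $U_i$ be as in Lemma B.3. Each row of a record involves at most one visit $j$. Cauchy–Schwarz therefore gives

$$
\|\bar S_m\|^2\le2\Big(\max_j\sum_i\Lambda_{ij}^2\Big)\sum_i\|U_i\|^2 .
$$

By regularity there are at most $2\lambda_mT$ records. At most $6\lambda_m\bar H_m$ of them have $\Lambda_{ij}>0$ for a given $j$, because $\Delta\le H_m$. Lemma B.3 now yields

$$
\mathbb E_\vartheta\|\bar S_m\|^2\le\frac{48}{1024}\,\alpha_m^2\lambda_m^2\rho_m\bar H_mT\le\frac{dT}{20}\cdot\frac{A_m^2\bar H_m}{c_m^2}. \tag{11}
$$

**Information across domains.** Under fixed $\vartheta$, the records and seeds of different domains are independent. They remain conditionally independent given each prefix of the transcript. This follows by induction, since each message is a function of the preceding messages and one domain's records and seed.

Consequently, the conditional mean of $\sum_{m\in g}S_m$ given the current prefix is a martingale that starts at zero and moves only when $g$ speaks. Martingales of different domains move at different steps, so their terminal values are orthogonal.

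Put $\bar S=\sum_m\bar S_m$. Apply Minkowski's inequality within each domain, followed by (11) and (8):

$$
\mathbb E_\vartheta\|\bar S\|^2\le\sum_g\Big(\sum_{m\in g}\big(\mathbb E_\vartheta\|\bar S_m\|^2\big)^{1/2}\Big)^2\le\frac{dT}{20\Delta}\le Rn .
$$

The last step uses $d\le3n$ and $T\le4R\Delta$.

**The van Trees step.** Give the coordinates of $\vartheta$ independent priors with density $\cos^2(\pi\vartheta_{j,l}/2)$ on $[-1,1]$. Each has Fisher information $\pi^2$. Let $\varphi$ be the joint density. It vanishes on the boundary, and $\widehat\vartheta$ is a bounded function of $\Pi$. Integration by parts gives

$$
\mathbb E\big\langle\widehat\vartheta-\vartheta,\ \bar S+\nabla\log\varphi(\vartheta)\big\rangle=Rn .
$$

Since $\mathbb E[\bar S\mid\vartheta]=0$, the second factor has second moment at most $(1+\pi^2)Rn$. Cauchy–Schwarz gives $\mathbb E\|\widehat\vartheta-\vartheta\|^2\ge Rn/11$.

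By (10) and the choice of $\iota$, the prior-averaged risk is at least $\zeta^2A/1408$. Some fixed $\vartheta$ has at least this risk. Rescaling the ball completes the proof. ∎

### B.4 Proof of Theorem 5.1

Apply Proposition B.1 with $\Delta=r/(2\bar\gamma)$ and with half the amplitudes listed in the theorem.

In case (P), activate the listed clients with $h_m^{\rm p}\ge\Delta$. The other clients contribute at most $\bar\gamma\Delta=r/2$ to $\sum_ma_mh_m^{\rm p}=r$. The total active amplitude thus lies in $[r/4,r/2]$. By (4), the left side of (8) is at most

$$
\frac14\sum_g\Big(\frac{\mathcal P\mathcal W_g}{\mathcal W}\Big)^2\frac{\mathcal P\Delta}{\mathcal W\mathcal W_g}
=\frac{\mathcal P^3\Delta}{4\mathcal W^2}=\frac18,
$$

where domains with $\mathcal W_g=0$ are omitted.

In case (Q), activate all listed clients. The total amplitude is $r/2$, and the left side of (8) equals $r^2T\Delta/(4\mathcal V^2)=1/8$.

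In both cases $N\le3\max_m\bar H_m/\Delta\le N_\star$. The remaining hypotheses of the proposition follow from conditions 1–3 and, for convex sample losses, from (5). Privacy entered only through Lemma B.3, so the claim for approximate privacy follows as well. ∎

## C The joint regime and the separation

### C.1 A feasible family

Fix $D$, the trust domains, and arbitrary positive $w_m,\sigma_m,\gamma_m,\lambda_m^0$ with $\sum_mw_m=1$. Let at least one client be private, and let $\omega\rho_m\le1$ for every private client. Set $\lambda_m=d\lambda_m^0$ and let $d$ grow.

Then $\mathcal P$, and the listed $h_m^{\rm p}$ and $A_m$, are proportional to $d^{-1/4}$, while $\mathcal H$ is proportional to $d^{-1/3}$. For large $T$, the number $N_\star$ does not depend on $d$.

Take $L=\mathcal P/D$, $K=1$ and any $\tau\le\mathcal P/\bar\gamma$. For large $d$, and then large $T$, we have $r=\mathcal P$, and conditions 1–3 and (5) all hold. Moreover $\underline h_m\le\Delta+4/\lambda_m$, so

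$$
\mathcal E\le2\mathcal P+O(1/d)+O(1/T).
$$

All hypotheses of Corollary 5.2 are therefore satisfied.

### C.2 Proof of Proposition 5.3

Here $c_2=k^{-4}$, $b_1=k^{-10}$ and $b_2=k^{-6}$. Hence $\mathcal H\le2k^{-2}$ and $\mathcal P^4=(k^4+1)k^{-8}$.

**(a)** Use case (P) of Theorem 5.1, with $A_2=H_2=\mathcal P$ and $N_\star=6(k^4+1)$. Conditions 1–3 hold for large $k$ and $T$. Condition (5) requires only $d\ge Ck^2\log k$, so it holds too. The risk is thus at least $c_0/k$. Corollary 4.2 with $K=1$ gives $O(1/k)$.

**(b)** Treat both clients as public. Apply Theorem 4.1 with $K=k$, $\Delta=h_1=k^{-6}$ and $h_2=k^{-2}$. For large $T$, every term of (3) is $O(k^{-2})$.

**(c)** Cut each client's stream into consecutive windows of the lengths used in (b). At the end of each window, the client publishes its weighted mean gradient. Client 2 adds $\mathcal N(0,8k^{-8}I)$ noise. Its sensitivity is at most $4k^{-4}$ and each record is used once, so this meets the budget $\rho_2=1$.

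The server minimizes the linear function whose gradient is the sum of the two latest messages. Its gap is at most $D$ times the gradient error. Once both clients have published, that error has expected norm at most

$$
2\sum_ma_mh_m+\Big(2\sum_m\frac{b_m}{h_m}+8dk^{-8}\Big)^{1/2}=O(k^{-2}).
$$

The contribution of the initial interval vanishes as $T$ grows. ∎
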